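# Contagion Fronts and Limit Uniqueness in Multidimensional Global Games

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a global game select when players are uncertain about many payoffs at once? We study finite games with a finite-dimensional state, a positive continuous prior density, and additive noise with any joint density. Suppose that every state is supermodular and that one direction of the state uniformly favors higher actions. Under boundedness and uniform continuity conditions, limit uniqueness then holds at almost every state, at any payoff rank and with or without better response cycles. The limit switching surfaces form the unique bounded viscosity solution of a Hamilton–Jacobi system, and the selection can depend on payoffs at distant states.

If the state is instead an unrestricted payoff matrix, multiplicity can spread from non-supermodular games into supermodular ones. We construct a symmetric i.i.d. noise, arbitrarily close to Gaussian, and an open set of strictly supermodular $3\times3$ games on which every action stays rationalizable as the noise vanishes. These games have the same better responses as a rank-one game at which limit uniqueness holds. In this model, therefore, no condition on better responses characterizes limit uniqueness.

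## 1. Introduction

Global games are useful because they turn a game with many equilibria into one with a single prediction. Carlsson and van Damme (1993) established this for $2\times2$ games, allowing noise on every payoff. Frankel, Morris and Pauzner (2003) covered supermodular games with many players and actions, but with a one-dimensional state. They also found that the selection can depend on the noise. Oury (2013) showed that a selection which is noise-independent in one dimension persists in every dimension. This leaves the remaining case: a multidimensional state and a noise-dependent selection.

Recent work proposes an ordinal answer. Veiel (2025) ties limit uniqueness in two-player games with symmetric noise to the absence of risk-dominant better response cycles. Golden (2026) proves that strictly supermodular games with rank-one payoff matrices have no better response cycles, and exhibits one at rank two. Golden also asks what happens at higher rank, and conjectures that cycle-freeness continues to deliver limit uniqueness under entrywise independent noise.

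**This paper.** We study the geometry of contagion. With a multidimensional state, players switch actions along surfaces, which we call *fronts*. A type near a front cares only about the component of the noise normal to it. Each orientation of the front therefore defines its own one-dimensional global game, with its own threshold. The position of a front depends on its slope, which is a first-order partial differential equation. This equation can carry information, including multiplicity, from one region of the state space to another.

**Contributions.** There are three.

*First*, we determine the vanishing-noise limit for any finite numbers of players, actions and state variables, and any noise density (Theorem 3.6). Payoffs must be supermodular at every state and satisfy the state monotonicity and regularity conditions of Assumption 2.2. Rationalizable play then converges, off a null set, to a single strategy profile. Its fronts are the unique bounded solution of a system of equations of the form
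$$\theta(z)=\tau\bigl(z,D\theta(z)\bigr),$$
where $\tau$ is a one-dimensional contagion threshold. Rank and cycles play no role.

*Second*, we show that the result fails if supermodularity holds only near the realized game (Theorem 4.4). Let the state be an arbitrary pair of $3\times3$ matrices. For a particular symmetric i.i.d. noise, all actions stay rationalizable on an open set of strictly supermodular, strictly concave, cycle-free games. The set contains a rank-two game.

*Third*, we draw two consequences. In the payoff-matrix model, games with identical better responses can differ in whether limit uniqueness holds (Corollary 5.2). And even under Assumption 2.2, the selection at a state can change when payoffs are altered only at distant states (Proposition 5.4).

**Scope of the results.** The solution concept is interim correlated rationalizability. The prior has a density on Euclidean space, as in Carlsson and van Damme (1993). Golden, following Veiel, places the prior on the unit sphere. Our counterexample therefore refutes the cycle criterion and Golden's multi-market conjecture in the Euclidean formulation; we make no claim about the spherical one. Our description of Veiel's working paper follows Golden's, and none of our proofs uses it.

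**Related literature.** For finite action sets, Theorem 3.6 extends the limit uniqueness theorem of Frankel, Morris and Pauzner (2003) to every dimension, without the noise independence that Oury (2013) requires. Basteck, Daniëls and Heinemann (2013) prove that, in one dimension and for given noise, the selection does not depend on payoffs at other states. Proposition 5.4 shows that this fails in two dimensions.

The analytical tools are borrowed. We use viscosity solutions and doubling of variables (Crandall and Lions, 1983), relaxed limits (Barles and Perthame, 1987; Barles and Souganidis, 1991), and perturbed test functions (Evans, 1989). Ishii, Pires and Souganidis (1999) apply such methods to threshold dynamics. Here there are many fronts, which may merge and separate.

**Outline.** Section 2 sets up the model. Section 3 proves the limit theorem and Section 4 constructs the counterexample. Section 5 gives the consequences, and Section 6 concludes.

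## 2. Model

### 2.1 The economic environment

There are finitely many players, with action sets $A_i=\{0,\dots,N_i\}$. Payoffs $\pi_i(a,y)$ are continuous in the state $y\in\mathbb R^d$. The prior has a positive continuous density $\rho$, and $\rho(y)(1+|\pi_i(a,y)|)$ is bounded. Player $i$ observes
$$x_i=y+\sigma w_i .$$
The noise $w=(w_i)_i$ is independent of $y$ and has a joint density. It may be asymmetric, unbounded and correlated across players. These conditions are maintained throughout.

In the *payoff-matrix model* there are two players and $y$ is the pair of payoff matrices itself. There we write $v$ for the game with payoffs $\pi_i=a_i$.

### 2.2 Rationalizability

For type $x$ of player $i$, the noise $w$ determines the state and the opponents' signals $x_{i'}=x+\sigma(w_{i'}-w_i)$. A *conjecture* is a measurable map from $w$ to distributions on $A_{-i}$. It is *supported on* a family of sets $Q_{i'}(\cdot)\subseteq A_{i'}$ if it uses only actions in $Q_{i'}(x_{i'})$.

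Let $R_i^{\sigma,0}(x)=A_i$, and let $R_i^{\sigma,r+1}(x)$ be the set of best replies to conjectures supported on $R^{\sigma,r}$. These sets are nonempty and decrease in $r$. Their intersection $R_i^\sigma(x)$ is the set of interim correlated rationalizable actions (Dekel, Fudenberg and Morris, 2007).

At each signal the sequence is eventually constant. So a conjecture supported on $R^{\sigma,r}$ becomes supported on $R^\sigma$ after a change on an event whose probability vanishes as $r\to\infty$. Hence every rationalizable action is an arbitrarily good approximate best reply to some conjecture supported on $R^\sigma$.

*Limit uniqueness holds at $y$* if there is a neighborhood of $y$ on which every $R_i^\sigma$ is single-valued for all small $\sigma$.

**Lemma 2.1 (Local beliefs).** *Let $\mu$ be the average of a conjecture under the unconditional law of $w$. As $\sigma\to0$, the expected payoff of type $x$ from $a_i$ is $\pi_i(a_i,\mu,x)+o(1)$, uniformly over conjectures and over $x$ in a compact set.*

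*Proof.* The expected payoff is
$$\frac{E\bigl[\rho(x-\sigma w_i)\,\pi_i(a_i,a_{-i},x-\sigma w_i)\bigr]}{E\bigl[\rho(x-\sigma w_i)\bigr]},$$
where $w$ has its unconditional law. The functions $\rho$ and $\rho\pi_i$ are bounded and continuous, and $\rho$ is bounded away from zero on compact sets. Dominated convergence gives the claim. ∎

From now on, a type's probabilities are computed under the unconditional law of $w$.

### 2.3 Steps and complementarities

A *step* is a pair $j=(i,k)$ with $1\le k\le N_i$. Player $i$ *takes* it if $a_i\ge k$. Let $J$ be the set of steps and $J_i$ those of player $i$. The incentive to take step $j$ is
$$V_j(\mu,y)=\max_{a\ge k}\ \min_{a'<k}\ \bigl[\pi_i(a,\mu,y)-\pi_i(a',\mu,y)\bigr].$$
Write $y=(z,t)\in\mathbb R^{d-1}\times\mathbb R$.

**Assumption 2.2 (Global complementarities).** There is $\kappa>0$ such that, for all $i$ and $a>a'$, the difference $\Delta=\pi_i(a,a_{-i},y)-\pi_i(a',a_{-i},y)$ satisfies:

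1. $\Delta$ is nondecreasing in $a_{-i}$ at every state;
2. $\Delta-\kappa t$ is nondecreasing in $t$;
3. $\Delta$ is bounded and uniformly continuous on each strip $\{|t|\le K\}$.

Under this assumption, $V_j$ is nondecreasing in $\mu$ for stochastic dominance and increases in $t$ at rate at least $\kappa$. There are also dominance regions: for some $T$, every $\Delta$ is at least $1$ when $t\ge T$ and at most $-1$ when $t\le-T$.

## 3. Main result: rationalizable play solves a Hamilton–Jacobi system

Assumption 2.2 holds throughout this section. We first define the thresholds of planar fronts. We then show that the resulting equation has at most one solution, and that both extremes of rationalizable play obey it.

### 3.1 Planar fronts

Fix a slope $p\in\mathbb R^{d-1}$ and let $\nu(p)=(-p,1)$. Imagine that each step $l$ is taken above a hyperplane with normal $\nu(p)$, located at an *offset* $c_l\in[-\infty,\infty]$ in units of $\sigma$. If $j\in J_i$ and $c_j$ is finite, a type on the hyperplane of step $j$ faces the random actions
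$$a_{i'}=\#\{l\in J_{i'}: c_j+\nu(p)\cdot(w_{i'}-w_i)>c_l\},\qquad i'\ne i. \tag{1}$$
Let $\mu_j(c,p)$ be their joint law, and put $F_j(c,p,y)=V_j(\mu_j(c,p),y)$.

Ties in (1) have probability zero. So $F_j$ is continuous in $c$, including at infinite values of the other offsets. It is nonincreasing in those offsets, and unchanged when a constant is added to all offsets.

**Definition 3.1 (Contagion thresholds).** Let $S,B\subseteq J$ be disjoint, with $S\neq\emptyset$. Offsets have *pattern* $(S,B)$ if they are finite on $S$, equal to $-\infty$ on $B$, and equal to $+\infty$ elsewhere. Define
$$\tau_{S,B}(z,p)=\inf\bigl\{t:\ \text{some $c$ of pattern $(S,B)$ has } F_j(c,p,(z,t))>0\text{ for all }j\in S\bigr\}.$$

Thus $\tau_{S,B}\in[-T,T]$ is the level above which the steps in $S$ are contagious, given that those in $B$ are taken and the rest are not. It involves only the scalar noises $\nu(p)\cdot w_i$.

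**Lemma 3.2 (Properties of thresholds).**

*(a) $\tau_{S,B}$ is nonincreasing in $B$ and uniformly continuous in $(z,p)$.*

*(b) If $t<\tau_{S,B}(z,p)$, there are a nonempty $S'\subseteq S$ and offsets $c$ of pattern $(S',B\cup(S\setminus S'))$ with $F_j(c,p,(z,t))<0$ for all $j\in S'$.*

*Proof.* (a) Monotonicity in $B$ follows from monotonicity of $F_j$.

Let $X=w_{i'}-w_i$. On $\{|X|\le K\}$, replacing $p$ by $p'$ changes a comparison in (1) only if $\nu(p)\cdot X$ is within $K|p-p'|$ of $c_l-c_j$. Since $|\nu(p)|\ge1$, this confines $X$ to a set of volume at most $C_K|p-p'|$. As $X$ has a density, $\mu_j(c,p)$ is uniformly continuous in $p$ in total variation, uniformly in $c$.

By Assumption 2.2(3), $F_j$ is then uniformly continuous in $(z,p)$, uniformly in $c$ and $|t|\le T+1$. A uniform change of at most $\eta$ in the $F_j$ moves $\tau_{S,B}$ by at most $\eta/\kappa$.

(b) Fix $t'\in(t,\tau_{S,B}(z,p))$. At $(z,t')$, regard $F=(F_j)_{j\in S}$ as a bounded continuous function of the offsets on $S$. By Brouwer's theorem, for each $n\ge1$ there is $c^n\in\mathbb R^S$ with $c^n=-nF(c^n)$.

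The numbers $F_j(c^n)$ are not all positive, so $m_n=\max_jc_j^n\ge0$. Along a subsequence, $c^n-m_n$ converges to some $c\in[-\infty,0]^S$. Let $S'$ be the nonempty set of its finite coordinates. For $j\in S'$,
$$F_j(c^n-m_n)=-c_j^n/n\le-(c_j^n-m_n)/n\longrightarrow0 .$$
Hence $F_j(c)\le0$ at $t'$, and $F_j(c)<0$ at $t$. ∎

### 3.2 The front equation

We describe play by functions $\theta=(\theta_j)_{j\in J}$, with step $j$ taken when $t>\theta_j(z)$. A $C^1$ function $\psi$ *touches $\theta_j$ from above at $z$* if $\psi\ge\theta_j$ near $z$, with equality at $z$. Touching from below is defined in the same way.

**Definition 3.3 (Front equation).** A bounded upper semicontinuous $\theta:\mathbb R^{d-1}\to\mathbb R^J$ is a *subsolution* if, whenever $S\ne\emptyset$ and $\psi$ touches every $\theta_j$, $j\in S$, from above at $z$,
$$\psi(z)\le\tau_{S,B}(z,D\psi(z)),\qquad B=\{l:\theta_l(z)<\psi(z)\}.$$
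A bounded lower semicontinuous $\theta$ is a *supersolution* if, whenever $S\neq\emptyset$ and $\psi$ touches every $\theta_j$, $j\in S$, from below at $z$,
$$\psi(z)\ge\tau_{S,B}(z,D\psi(z)),\qquad B=\{l\notin S:\theta_l(z)\le\psi(z)\}.$$
A *solution* is a function that is both.

Suppose that on some open set the steps in $S$ share one front, those in $B$ switch strictly below it, and the rest switch strictly above it. The common front is then a viscosity solution, in the usual sense, of
$$\theta(z)=\tau_{S,B}(z,D\theta(z)).$$
The definition also covers points where fronts merge.

**Proposition 3.4 (Comparison).** *If $\theta$ is a subsolution and $\theta'$ a supersolution, then $\theta\le\theta'$.*

*Proof.* Suppose some $\theta_j-\theta'_j$ takes a value $2m>0$. For $\eta>0$, maximize
$$\theta_j(z)-\theta'_j(z')-\frac{|z-z'|^2}{2\eta}-\eta\sqrt{1+|z|^2}$$
over $(j,z,z')$. Boundedness and semicontinuity give a maximizer. For small $\eta$ the maximum is at least $m$, so $|z-z'|=O(\sqrt\eta)$. Put
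$$S=\{l:\theta_l(z)=\theta_j(z)\text{ and }\theta'_l(z')=\theta'_j(z')\}.$$

Every $l\in S$ attains the maximum. Holding $z'$ fixed therefore gives one smooth function that touches all $\theta_l$, $l\in S$, from above at $z$. Holding $z$ fixed gives one that touches all $\theta'_l$, $l\in S$, from below at $z'$. Their slopes $p$ and $p'$ satisfy $|p-p'|\le\eta$. Let $B$ and $B'$ be the corresponding sets in Definition 3.3.

We claim that $B'\subseteq B$. If $l\in B'$, maximality gives
$$\theta_l(z)-\theta_j(z)\le\theta'_l(z')-\theta'_j(z')\le0 .$$
If the left side were zero, $l$ would lie in $S$. So it is negative and $l\in B$.

By the claim and monotonicity in $B$,
$$m\le\theta_j(z)-\theta'_j(z')\le\tau_{S,B}(z,p)-\tau_{S,B}(z',p').$$
There are finitely many pairs $(S,B)$, so Lemma 3.2(a) makes the right side vanish as $\eta\to0$. This is a contradiction. ∎

### 3.3 The extremes of rationalizable play

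For $j=(i,k)$, the signals at which step $j$ may be refused, and those at which it may be taken, are
$$L_j^\sigma=\{x:\min R_i^\sigma(x)<k\},\qquad U_j^\sigma=\{x:\max R_i^\sigma(x)\ge k\}.$$
Let $L_j$ be the set of limits of sequences $x_n\in L_j^{\sigma_n}$ with $\sigma_n\to0$. Define $U_j$ likewise. These sets are closed and together cover $\mathbb R^d$. A compact set that misses $L_j$ misses $L_j^\sigma$ for all small $\sigma$, and the same holds for $U_j$.

By Lemma 2.1, $L_j\subseteq\{t<T\}$ and $U_j\subseteq\{t>-T\}$. Hence
$$\overline\theta_j(z)=\max\{t:(z,t)\in L_j\},\qquad \underline\theta_j(z)=\min\{t:(z,t)\in U_j\}$$
are bounded, and are respectively upper and lower semicontinuous. They satisfy $\underline\theta\le\overline\theta$.

**Proposition 3.5 (Consistency).** *$\overline\theta$ is a subsolution and $\underline\theta$ is a supersolution.*

*Proof.* Let $\psi$ touch $\overline\theta_j$, $j\in S$, from above at $z_0$. Write $y_0=(z_0,\psi(z_0))$ and $p=D\psi(z_0)$. Suppose that $\psi(z_0)>\tau_{S,B}(z_0,p)$. Choose offsets $c$ of pattern $(S,B)$ with $F_j(c,p,y_0)>0$ for all $j\in S$.

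**Step 1: An extreme type.** Let $h(z,t)=t-\psi(z)-|z-z_0|^2$. Choose a closed ball $K$ around $y_0$ that misses $L_l$ for $l\in B$, and such that $h<0$ on $(K\cap L_l)\setminus\{y_0\}$ for $l\in S$. Since $y_0\in L_l$ for $l\in S$, there is a sequence $\sigma_n\to0$ along which
$$m_n=\sup\{h(x)-\sigma_nc_l:\ l\in S,\ x\in K\cap L_l^{\sigma_n}\}$$
has $\liminf m_n\ge0$.

Passing to a subsequence, choose a fixed $j=(i,k)\in S$ and points $x_n\in K\cap L_j^{\sigma_n}$ with $h(x_n)-\sigma_nc_j\ge m_n-\sigma_n^2$. Every limit point of $(x_n)$ lies in $K\cap L_j$ and has $h\ge0$. So $x_n\to y_0$.

**Step 2: What this type expects.** Fix $w$. The signal $x_n'=x_n+\sigma_n(w_{i'}-w_i)$ of opponent $i'$ eventually lies in $K$. For $l\in S$,
$$h(x_n')-\sigma_nc_l\ \ge\ m_n+\sigma_n\bigl[c_j+\nu(p)\cdot(w_{i'}-w_i)-c_l+o(1)\bigr].$$
So if $l\in S$ is counted in (1), then $x_n'\notin L_l^{\sigma_n}$ for large $n$. The same is true of $l\in B$, by the choice of $K$. Thus, for large $n$, every rationalizable action of each opponent is at least the action in (1).

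It follows that any conjectures $\mu_n$ of the types $x_n$ supported on $R^{\sigma_n}$ satisfy
$$\liminf V_j(\mu_n,x_n)\ge F_j(c,p,y_0)>0 .$$
By Lemma 2.1, for large $n$ every action below $k$ is worse than a best reply by a fixed margin. This contradicts $x_n\in L_j^{\sigma_n}$.

**Step 3: The supersolution.** Now let $\psi$ touch $\underline\theta_j$, $j\in S$, from below, and suppose that $\psi(z_0)<\tau_{S,B}(z_0,p)$. Take $S'$ and $c$ from Lemma 3.2(b). Put $h=t-\psi(z)+|z-z_0|^2$. Choose $K$ to miss $U_l$ for $l\notin S\cup B$, with $h>0$ on $(K\cap U_l)\setminus\{y_0\}$ for $l\in S'$.

Repeat Step 1 with the infimum of $h(x)-\sigma_nc_l$ over $l\in S'$ and $x\in K\cap U_l^{\sigma_n}$. This gives $j\in S'$ and types $x_n\in U_j^{\sigma_n}$ converging to $y_0$. As in Step 2, an opponent eventually refuses every step not counted in (1). Hence $\limsup V_j(\mu_n,x_n)\le F_j(c,p,y_0)<0$, contradicting $x_n\in U_j^{\sigma_n}$. ∎

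### 3.4 The main theorem

**Theorem 3.6 (The limit of a multidimensional global game).** *Under Assumption 2.2, the front equation has exactly one solution $\theta$. It is continuous and does not depend on the prior. On every compact set that avoids the graphs of the $\theta_j$, and for all sufficiently small $\sigma$,*
$$R_i^\sigma(z,t)=\bigl\{\,\#\{j\in J_i:\ t>\theta_j(z)\}\,\bigr\}\qquad\text{for every player }i.$$
*In particular, limit uniqueness holds at almost every state, and the probability that some player has two rationalizable actions tends to zero.*

*Proof.* Propositions 3.4 and 3.5 give $\overline\theta\le\underline\theta$. The reverse inequality holds by construction. The common function $\theta$ is therefore a continuous solution, and it is the only solution by Proposition 3.4. The equation does not involve the prior.

Fix a compact set avoiding the graphs. Its part above the graph of $\theta_j$ is compact and misses $L_j$. Its part below is compact and misses $U_j$. This gives the formula. Graphs of continuous functions are null, so the last assertion follows by dominated convergence. ∎

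We record one consequence for later use. Let $\theta^*=\max_j\overline\theta_j$. If $\psi$ touches $\theta^*$ from above at $z$, then
$$\theta^*(z)\le\tau_{J,\emptyset}(z,D\psi(z)). \tag{2}$$
To see this, apply the subsolution inequality to the set $S$ of maximizing steps. Then $B=J\setminus S$, and $\tau_{S,J\setminus S}\le\tau_{J,\emptyset}$ because lowering the other offsets raises $F_j$.

## 4. Sharpness: limit multiplicity without cycles

We turn to the payoff-matrix model with three actions each, so $y\in\mathbb R^{18}$. Assumption 2.2 fails because some states are not supermodular.

The construction has two ingredients. Just outside the supermodular games, the high and low rationalizable actions can support each other on a small region. A suitable noise then lets this region extend into the supermodular games. Below, $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

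### 4.1 A game on the boundary of supermodularity

Number player 1's steps $1,2$ and player 2's steps $3,4$. For $j=(i,k)$, let $\Delta_j$ be the payoff of action $k$ minus that of action $k-1$. If the opponent takes step $l$ with probability $\mu_l$, this *gain* is
$$\beta_j(y)+\sum_lW_{jl}(y)\,\mu_l ,$$
where $l$ runs over the opponent's steps. The twelve functions $\beta_j,W_{jl}$ are linear in $y$ and linearly independent. The game is strictly supermodular exactly when every $W_{jl}$ is positive. The game $v$ has $\beta_j=1$ and $W_{jl}=0$.

Let $\xi=1/e$ and $c=(c_1,c_2,c_3,c_4)=(\xi,2\xi,0,\xi)$. Define the game $y^0$ by giving action $0$ payoff zero and setting
$$W^0_{13}=W^0_{41}=1,\quad W^0_{14}=W^0_{42}=0,\quad W^0_{23}=W^0_{31}=0.9,\quad W^0_{24}=W^0_{32}=0.1,$$
$$\beta_j^0=-\sum_lW_{jl}^0\,\Phi(c_j-c_l).$$
To two decimals, its gains are:

| Opponent's action | $\Delta_1$ | $\Delta_2$ | $\Delta_3$ | $\Delta_4$ |
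|---|---|---|---|---|
| 0 | −0.64 | −0.76 | −0.34 | −0.50 |
| 1 | 0.36 | 0.14 | 0.56 | 0.50 |
| 2 | 0.36 | 0.24 | 0.66 | 0.50 |

Since $\Delta_1>\Delta_2$ and $\Delta_3>\Delta_4$, payoffs are strictly concave in own action. A best reply therefore takes any step whose gain is positive and refuses any step whose gain is negative.

Put $A_{jl}=W^0_{jl}\varphi(c_j-c_l)$ and $(\mathcal L\hat c)_j=\sum_lA_{jl}(\hat c_j-\hat c_l)$. The rates $A_{jl}$ are positive along the cycle $1\to3\to2\to4\to1$, so they define an irreducible Markov chain. Let $\lambda>0$ be its stationary distribution. The range of $\mathcal L$ is then $\lambda^\perp$.

By stationarity, the net flow $\lambda_jA_{jl}-\lambda_lA_{lj}$ is the same on all four edges of the cycle. Its value is $\alpha=\lambda_4A_{41}>0$. Hence every odd function $g$ satisfies
$$\sum_{j,l}\lambda_jA_{jl}\,g(c_j-c_l)=\alpha\,[\,2g(\xi)-g(2\xi)\,]. \tag{3}$$

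Finally, define
$$\ell(y)=\sum_j\lambda_j\Bigl[\beta_j(y)+\sum_lW_{jl}(y)\Phi(c_j-c_l)\Bigr],\qquad Z=\ker\ell .$$
Since $\ell(v)=1$, for each $\varepsilon>0$ every game can be written uniquely as
$$x=y^0+\varepsilon\zeta+tv,\qquad \zeta\in Z,\ t\in\mathbb R. \tag{4}$$
For $p\in Z$, let $\nu(p)$ be the gradient in $\mathbb R^{18}$ of the linear map $z+tv\mapsto t-p\cdot z$, where $z\in Z$. Put $\mathbf n(p)=\nu(p)/|\nu(p)|$ and $\mathbf n^*=\mathbf n(0)$. The map $\mathbf n(\cdot)$ is injective, because $\nu(p)\cdot v=1$.

### 4.2 A noise that favors tilted fronts

Define
$$h_0(s)=-s^4\prod_{k=1}^{18}\bigl(s^2-(\mathbf n_k^*)^2\bigr)^2=\sum_mh_ms^m,\qquad H(p)=\sum_{k=1}^{18}h_0(\mathbf n_k(p)).$$
Only even powers $m\ge4$ occur. The function $H$ is smooth, bounded and nonpositive. It vanishes at $0$ and has finitely many zeros. In particular, $H(p)\ge-C|p|^2$ for some $C>0$.

We choose the noise so that a front of slope $p$ has threshold approximately $\varepsilon H(p)$. Let $\mathrm{He}_m$ be the monic Hermite polynomials for $\varphi$, and put
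$$\gamma_m=2\,\mathrm{He}_{m-1}(\xi)-\mathrm{He}_{m-1}(2\xi).$$
For $m\ge4$, this is an integer polynomial in $\xi$ with leading coefficient $2-2^{m-1}\neq0$. Since $\xi$ is transcendental, $\gamma_m\ne0$. Define
$$u=\sum_m\frac{2^{m/2-1}h_m}{\alpha\gamma_m}\,\mathrm{He}_m,\qquad f_\varepsilon\ \propto\ \varphi\cdot(1+\varepsilon u+\varepsilon^2u^2).$$
The probability density $f_\varepsilon$ is positive, smooth, symmetric and sub-Gaussian. It tends to $\varphi$ in total variation as $\varepsilon\to0$.

Let the 36 entries of $(w_1,w_2)$ be i.i.d. with density $f_\varepsilon$. Let $G_p$ be the distribution function of the symmetric variable $\mathbf n(p)\cdot(w_2-w_1)/\sqrt2$.

**Lemma 4.1 (Offsets).** *There is a continuous function $\hat c(\zeta,p,b)\in\mathbb R^4$, defined for $\zeta,p\in Z$ and $b\in\mathbb R$, with the following property. For $c^\varepsilon=c+\varepsilon\hat c$ and $x$ as in (4),*
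$$\beta_j(x)+\sum_lW_{jl}(x)\,G_p(c_j^\varepsilon-c_l^\varepsilon)=t-\varepsilon H(p)+\varepsilon b\,(\lambda_1-\mathbf 1_{j=1})+O(\varepsilon^2). \tag{5}$$
*For $(\zeta,b)$ in a bounded set, $\hat c$ is bounded and the error is uniform in $p$ and $t$.*

The parameter $b$ will let all four steps share an extra gain that accrues only to step 1.

*Proof.* Relative to the standard Gaussian law, the 36 entries have joint density $1+\varepsilon\sum_ku(w^k)+O(\varepsilon^2)$ in $L^1$. For jointly standard normal $X,Y$ with correlation $s$, we have $E[\mathrm{He}_m(Y)\mid X]=s^m\mathrm{He}_m(X)$. Also $\int_{-\infty}^s\mathrm{He}_m\varphi=-\mathrm{He}_{m-1}(s)\varphi(s)$. Here the correlations are $\pm\mathbf n_k(p)/\sqrt2$. Therefore, uniformly in $p$ and $s$,
$$G_p(s)=\Phi(s)-\varepsilon\varphi(s)\sum_m\frac{h_m}{\alpha\gamma_m}\Bigl(\sum_k\mathbf n_k(p)^m\Bigr)\mathrm{He}_{m-1}(s)+O(\varepsilon^2).$$

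The left side of (5) is thus $t+\varepsilon[e_j+(\mathcal L\hat c)_j]+O(\varepsilon^2)$, where $e_j$ collects the first-order terms from $\zeta$ and from $G_p-\Phi$. By (3),
$$\lambda\cdot e=\ell(\zeta)-H(p)=-H(p).$$
The vector with entries $-H(p)+b(\lambda_1-\mathbf 1_{j=1})-e_j$ therefore lies in $\lambda^\perp$. Apply a fixed right inverse of $\mathcal L$ to it to obtain $\hat c$. ∎

### 4.3 Two overlapping fronts

High actions will be rationalizable above a surface $t=\varepsilon\psi^+(\zeta)$, and low actions below a surface $t=\varepsilon\psi^-(\zeta)$.

**Lemma 4.2 (Shapes).** *There are $\delta>0$, an open ball $\Omega\subset Z$, functions $\psi^\pm\in C^1(\Omega)$ and a continuous $b\ge0$ with compact support in $\Omega$, all independent of $\varepsilon$, such that:*

*(a) $\psi^\pm\to\pm\infty$ at $\partial\Omega$, and $W_{42}>0$ on $\overline\Omega$;*

*(b) $\psi^+-H(D\psi^+)+\lambda_1b\ge\delta$ and $\psi^--H(D\psi^-)\le-\delta$;*

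*(c) on the support of $b$, we have $\psi^+<\psi^-$ and $b\le-W_{14}/2$;*

*(d) at some $\zeta_1\in\Omega$, we have $\psi^+<\psi^-$ and $W_{14}>0$, and $\zeta_1$ gives action $0$ payoff zero.*

*Proof.* Let $\omega>0$ be the norm of $W_{14}$ on $Z$. Choose $0<k_0<\lambda_1\omega/14$ so that $H$ has no zero on the sphere $|p|=k_0$. Put
$$3\delta=\min_{|p|=k_0}(-H(p)),\qquad r_0=\frac{\delta}{2\lambda_1\omega},\qquad r_1=\frac{\delta}{2k_0}>14r_0 .$$
Choose $\eta>0$ with $4C\eta\le1$ and $\eta r_1^2<\delta/2$. Then choose $r_2>r_1+3\delta/k_0$ with $\eta r_2^2\ge\sup|H|$.

The functionals $\ell,W_{14},W_{42}$ are linearly independent. So we can choose $\zeta_0\in Z$ with $W_{14}(\zeta_0)=-7\delta/\lambda_1$, and with $W_{42}>0$ on the closed ball of radius $r_2+1$ around $\zeta_0$. Let $\Omega$ be the interior of that ball, and write $r=|\zeta-\zeta_0|$. For $r\le r_2$, set
$$\psi^+=-2\delta+k_0\int_0^r\min(s/r_0,1)\,ds,\qquad \psi^-=-\delta-\eta r^2 .$$
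Extend both as monotone $C^1$ functions of $r$ satisfying (a). Let $b$ take values in $[0,3\delta/\lambda_1]$, equal $3\delta/\lambda_1$ for $r\le r_0$, and vanish for $r\ge2r_0$.

For the first inequality in (b), note that $\psi^+\ge-2\delta$ and $H\le0$ everywhere. It then suffices to observe:

- for $r\le r_0$, we have $\lambda_1b=3\delta$;
- for $r_0\le r\le r_2$, we have $H(D\psi^+)\le-3\delta$;
- for $r\ge r_2$, we have $\psi^+\ge\delta$.

For the second inequality, $H(D\psi^-)\ge-4C\eta^2r^2\ge-\eta r^2$ when $r\le r_2$. Beyond $r_2$, we have $\psi^-\le-\delta-\sup|H|$.

For $r\le r_1$, we have $\psi^--\psi^+\ge\delta-k_0r_1-\eta r_1^2>0$. For $r\le2r_0$, we have $W_{14}\le-6\delta/\lambda_1$. This proves (c).

Since $\omega r_1>7\delta/\lambda_1$, some $\zeta_1$ with $r<r_1$ has $W_{14}(\zeta_1)>0$. To normalize it, translate the whole construction by a game in which payoffs do not depend on own actions. This changes none of $\beta_j$, $W_{jl}$ or $\ell$, and gives (d). ∎

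Using the coordinates (4), define the compact sets
$$\mathcal C=\{x:\zeta\in\overline\Omega,\ |t|\le3\},\qquad K^\pm=\{x\in\mathcal C:\zeta\in\Omega,\ |\varepsilon\psi^\pm(\zeta)|\le4\}.$$
For small $\varepsilon$, every game in $\mathcal C$ is strictly concave in own action and has all gains within $1$ of $t$. All its $W_{jl}$ are positive, except possibly $W_{14}$.

On $K^\pm$, measure height above the front by
$$\chi^\pm(x)=\frac{t-\varepsilon\psi^\pm(\zeta)}{\sqrt2\,\sigma\,|\nu(D\psi^\pm(\zeta))|}.$$
Let $c^+(\zeta)$ and $c^-(\zeta)$ be the offsets $c^\varepsilon$ of Lemma 4.1 at $(\zeta,D\psi^+(\zeta),b(\zeta))$ and $(\zeta,D\psi^-(\zeta),0)$ respectively. Define the strategy profile $s^\pm$ on $K^\pm$ by taking step $j$ exactly when $\chi^\pm\ge c_j^\pm$. This is well defined for small $\varepsilon$, since $c_1<c_2$ and $c_3<c_4$. Set $s^+=0$ off $K^+$ and $s^-=2$ off $K^-$.

### 4.4 Both fronts survive iterated deletion

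**Proposition 4.3 (Survival).** *For every sufficiently small $\varepsilon$, every prior as in Section 2.1, and all sufficiently small $\sigma$,*
$$\max R_i^\sigma\ge s_i^+\quad\text{and}\quad\min R_i^\sigma\le s_i^-\qquad\text{at every signal.} \tag{6}$$

*Proof.* The inequalities hold for $R^{\sigma,0}$. We assume them for $Q=R^{\sigma,r}$ and prove them for $R^{\sigma,r+1}$.

Given $\varepsilon$, we take $\sigma$ so small that errors vanishing with $\sigma$ are below $\varepsilon^2$. The symbols $O$ and $o$ then refer to $\varepsilon\to0$. All estimates are uniform in $r$ and in the type.

**Step 1: Preliminaries.** The family $Q$ contains every best reply to a conjecture supported on $Q$, because $R^{\sigma,r+1}\subseteq R^{\sigma,r}$.

Moreover, $Q_2(x)$ is an interval for $x\in\mathcal C$. Indeed, suppose $0$ and $2$ are best replies to two conjectures. Some mixture of the two makes the gain from step 3 zero. By strict concavity, $1$ is a best reply to that mixture.

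Consider a type $x$ that takes step $j$ under $s^+$, or refuses it under $s^-$. We must find a conjecture supported on $Q$ with positive gain in the first case and negative gain in the second. Dominance settles the first case if $t\ge2$, and the second if $t\le-2$. The remaining types lie in a compact subset of the interior of $K^\pm$ that does not depend on $\sigma$.

On such a set, linearize $t-\varepsilon\psi^\pm(\zeta)$ and use the continuity of $D\psi^\pm$ and $c^\pm$. With $G=G_{D\psi^\pm(\zeta)}$, this gives
$$\Pr(\text{the opponent takes step $l$ under }s^\pm)=G(\chi^\pm(x)-c_l^\pm)+O(\varepsilon^2). \tag{7}$$
The same calculation applies with any fixed height in place of $c_l^\pm$.

Let $\Gamma_j^\pm$ be the left side of (5) at the offsets $c^\pm$. Our type has $t\ge\varepsilon\psi^+-O(\varepsilon^2)$ in the first case, and $t\le\varepsilon\psi^-+O(\varepsilon^2)$ in the second. By Lemma 4.2(b), respectively,
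$$\Gamma_j^+\ge\varepsilon\delta-\varepsilon b\,\mathbf 1_{j=1}-O(\varepsilon^2),\qquad \Gamma_j^-\le-\varepsilon\delta+O(\varepsilon^2). \tag{8}$$

**Step 2: The steps $j=2,3,4$.** Here every $W_{jl}(x)$ is positive. In the first case, conjecture that the opponent plays $\max Q\ge s^+$. Since $\chi^+(x)\ge c_j^+$, the gain is at least $\Gamma_j^+-O(\varepsilon^2)>0$ by (7) and (8). In the second case, use $\min Q\le s^-$.

Only $j=1$ remains. Since $c_1=c_4$, a conjecture with step probabilities $\mu_3,\mu_4$ gives the gain
$$\Gamma_1^\pm+W_{13}(x)\bigl[\mu_3-G(c_1^\pm-c_3^\pm)\bigr]+\varepsilon W_{14}(\zeta)\bigl[\mu_4-\tfrac12\bigr]+O(\varepsilon^2). \tag{9}$$
Here $W_{13}(x)=1+O(\varepsilon)$, but $W_{14}(\zeta)$ may have either sign. We must therefore control $\mu_4$.

**Step 3: The high front, reduction to a marginal type.** Start from the conjecture $\max Q_2$. Let $E$ be the set of player 2's signals at which $s_2^+=0$ but $\max Q_2\ge1$. By (7), the first bracket in (9) equals
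$$\bigl[G(\chi^+(x)-c_3^+)-G(c_1^+-c_3^+)\bigr]+\Pr(E)+O(\varepsilon^2).$$
The first two terms are nonnegative. If either of them, or $t$, is at least $\sqrt\varepsilon$, then (9) is positive by (5) and (8). We may therefore assume
$$\chi^+(x)=c_1+o(1),\qquad\Pr(E)=o(1),\qquad x=y^0+o(1). \tag{10}$$

Suppose first that $b(\zeta)>0$. Then $\psi^+(\zeta)<\psi^-(\zeta)$ by a uniform margin. So with probability $1-o(1)$, the opponent's signal has $s_2^-=0$ and hence $0\in Q_2$. At such signals we may replace action $2$ by action $1$, because $Q_2$ is an interval. This leaves $\mu_3$ unchanged and makes $\mu_4=o(1)$. By (8) and Lemma 4.2(c), the gain (9) is at least
$$\varepsilon\bigl[\delta-b(\zeta)-W_{14}(\zeta)/2\bigr]+o(\varepsilon)\ \ge\ \varepsilon\delta+o(\varepsilon)>0 .$$

**Step 4: The high front where $b(\zeta)=0$.** We show that a conjecture with the same $\mu_3$ and with $\mu_4=\frac12+o(1)$ is available.

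Fix $K$ and $\eta>0$, and consider a type $x'=x+\sigma X$ with $|X|\le K$. In the coordinate $X$, her opponent's signal has a law within $O(\varepsilon)$ of $N(X,2I)$ in total variation. The density of $N(X,2I)$ with respect to $N(0,2I)$ is bounded in $L^2$ for $|X|\le K$. By (10) and Cauchy–Schwarz, every such type of player 1 assigns probability $o(1)$ to $E$.

Recall that $W^0_{13}=1$ and $W^0_{14}=0$. Under any conjecture supported on $Q$, her gain from step 1 is therefore at most
$$\Phi(\chi^+(x')-c_3)-\Phi(c_1-c_3)+o(1).$$
If $\chi^+(x')\le c_1-\eta$, this is negative for small $\varepsilon$, and so $0\in Q_1(x')$.

This conclusion holds for every fixed $K$ and $\eta$. Now take a type $x''$ of player 2 with $|x''-x|\le K\sigma$, and let her conjecture $\min Q_1$. Since $W^0_{41}=1$ and $W^0_{42}=0$, her gain from step 4 is at most
$$\Phi(\chi^+(x'')-c_1)-\Phi(c_4-c_1)+o(1).$$
If $\chi^+(x'')\le c_4-\eta$, this is negative for small $\varepsilon$, and so $\min Q_2(x'')\le1$.

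Again $K$ and $\eta$ are arbitrary. Hence, outside an event of probability $o(1)$ for type $x$, every signal with $s_2^+=1$ has $\min Q_2\le1\le\max Q_2$. At these signals, replace $\max Q_2$ by $1$. Then $\mu_3$ is unchanged, and
$$\mu_4=\Pr(s_2^+=2)+o(1)=\tfrac12+o(1).$$
The gain (9) is at least $\varepsilon\delta+o(\varepsilon)>0$.

**Step 5: The low front.** Start from the conjecture $\min Q_2$. Let $E$ now be the set where $s_2^-\ge1$ but $0\in Q_2$. The first bracket in (9) is
$$-\bigl[G(c_1^--c_3^-)-G(\chi^-(x)-c_3^-)\bigr]-\Pr(E)+O(\varepsilon^2).$$
As in Step 3, either (9) is negative or (10) holds with $\chi^-$ in place of $\chi^+$.

In the latter case, apply the two estimates of Step 4 with the inequalities reversed. Nearby types of player 1 with $\chi^-\ge c_1+\eta$ gain from step 1 under every conjecture supported on $Q$, so they have $\max Q_1\ge1$. Nearby types of player 2 with $\chi^-\ge c_4+\eta$ then gain from step 4 against $\max Q_1$, so they have $2\in Q_2$.

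Replace $\min Q_2$ by $2$ at the signals outside $E$ where $s_2^-=2$ and $2\in Q_2$. Then $\mu_3$ is unchanged and $\mu_4=\frac12+o(1)$. The gain (9) is at most $-\varepsilon\delta+o(\varepsilon)<0$.

This completes the induction. Since $R_i^{\sigma,r}(x)$ is eventually equal to $R_i^\sigma(x)$, (6) follows. ∎

### 4.5 The multiplicity theorem

**Theorem 4.4 (Cycle-free limit multiplicity).** *Consider the payoff-matrix model with three actions per player. Arbitrarily close to $\varphi$ in total variation, there is a positive, smooth, symmetric, sub-Gaussian density $f$ for which some open ball $O\subset\mathbb R^{18}$ has the following properties.*

*(a) Every game in $O$ is strictly supermodular and strictly concave in own action. It has the same better responses as the rank-one game $\pi_i=a_i(2a_{-i}-1)$, and has no better response cycle. At the center of $O$, both payoff matrices have rank two.*

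*(b) Let all noise entries be i.i.d. with density $f$. For every prior as in Section 2.1 and all sufficiently small $\sigma$,*
$$R_1^\sigma(x)=R_2^\sigma(x)=\{0,1,2\}\qquad\text{for every }x\in O .$$

*Proof.* Take $f=f_\varepsilon$ with $\varepsilon$ small. Let $O$ be a small ball centered at $y^0+\varepsilon\zeta_1+t_1v$, where $\varepsilon\psi^+(\zeta_1)<t_1<\varepsilon\psi^-(\zeta_1)$.

For small $\sigma$, we have $s^+=2$ and $s^-=0$ on $O$. By Proposition 4.3, actions $0$ and $2$ survive every round. So does action $1$, by the interval argument of Step 1, which applies to both players. This proves (b).

At the center all $W_{jl}$ are positive, now including $W_{14}$. Concavity and the signs of the gains are inherited from $y^0$. Payoffs thus fall with own action against $0$, and rise with it against $1$ or $2$. The same is true in the stated rank-one game.

There is no cycle. When both actions are positive, every improvement raises an action. When exactly one is positive, an improvement either lowers it or makes both positive. No improvement leaves $(0,0)$.

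At the center, action $0$ has payoff zero, so each matrix has rank at most two. If player 1's matrix had rank one, the positive vector $\Delta_1-\Delta_2$ would be a multiple of $\Delta_1$, which changes sign. The same argument applies to player 2. ∎

## 5. Consequences: rank one, many markets and distant states

### 5.1 Rank one and ordinal criteria

A strictly supermodular rank-one game can be written $\pi_i=f_i(a_i)g_i(a_{-i})$, with $f_i$ and $g_i$ strictly increasing (Golden, 2026). It is *nondegenerate* if neither $g_i$ has a zero. Put
$$q_i=\frac{-g_i(0)}{g_i(N_{-i})-g_i(0)} .$$
The next result is an instance of the $p$-dominance argument (Morris, Rob and Shin, 1995; Frankel, Morris and Pauzner, 2003; Oury, 2013). We prove it to cover our class of noises.

**Proposition 5.1 (Rank one).** *In the payoff-matrix model, for every noise density, limit uniqueness holds at every nondegenerate, strictly supermodular rank-one game $y^*$ with $q_1+q_2\ne1$.*

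*Proof.* If some $q_i\notin[0,1]$, player $i$ has a strictly dominant action. The opponent has a strict best reply to it, by nondegeneracy. Two applications of Lemma 2.1 settle this case.

Otherwise $q_1,q_2\in(0,1)$. Reversing both action orders if necessary, assume $q_1+q_2<1$. Fix $q\in(q_1,1-q_2)$. At $y^*$, player $i$'s top action is her strict best reply whenever the opponent's top action has probability above $q_i$.

Write states as $y^*+z+tv$ with $z\perp v$. For any slope $p$, give all the steps of each player one offset. Choose the two offsets so that, in (1), player 1 faces the top action with probability $q$. Player 2 then faces it with probability $1-q$. Hence there are $r,\eta>0$ with $\tau_{J,\emptyset}(z,p)\le-\eta$ for all $p$ and all $|z|\le r$.

For small $r$, Assumption 2.2 holds on the cylinder $|z|<2r$. The proof of Proposition 3.5 is local in $z$, so (2) holds there. For large $K$, the maximum of $\theta^*(z)-K|z|^2$ over $|z|\le r$ is interior. By (2), that maximum is at most $-\eta$, so $\theta^*(0)\le-\eta$. Thus $y^*$ lies in no $L_j$, and only the top actions are rationalizable near $y^*$ for small $\sigma$. ∎

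**Corollary 5.2 (No ordinal criterion).** *In the $3\times3$ payoff-matrix model with the noise of Theorem 4.4, two strictly supermodular games, both concave in own action, can have identical better responses while limit uniqueness holds at one and fails on a neighborhood of the other.*

*Proof.* The game $\pi_i=a_i(2a_{-i}-1)$ has $q_1=q_2=\frac14$. Compare it with the center of $O$. ∎

A finite game without improvement cycles has a generalized ordinal potential (Monderer and Shapley, 1996). So such a potential does not imply limit uniqueness in this model.

The multiplicity on $O$ depends on states outside $O$. Write states as $y^0+z+tv$ with $z\in Z$, and let $P$ be the nearest-point projection onto the closure of the set of $z$-coordinates of $O$. Give this state the payoffs $y^0+P(z)+tv$. The prior, the signals and the payoffs on $O+\mathbb Rv$ are unchanged. But Assumption 2.2 now holds, and Theorem 3.6 restores limit uniqueness almost everywhere.

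### 5.2 Many markets

In Golden's multi-market game, each player receives $M$ noisy copies of the payoff matrices and conditions on their entrywise median. The conjecture is that multiplicity vanishes on every open set of quasi-concave supermodular games that contains a nondegenerate rank-one game.

**Corollary 5.3 (Median signals).** *With a prior as in Section 2.1, this statement is false for every odd $M$. It fails even with no sparse corruption and with i.i.d. symmetric sub-Gaussian noise of positive continuous density.*

*Proof.* Let $F$ be the distribution function of the density in Theorem 4.4. Let $B_M$ be that of the median of $M$ independent uniform variables on $[0,1]$. Give the raw noise entries the distribution function $F_0=B_M^{-1}\circ F$.

This law is symmetric and has a positive continuous density. It is sub-Gaussian, because $B_M(s)\ge s^M$ implies $F_0\le F^{1/M}$. The median noise has i.i.d. entries with law $F$. By Theorem 4.4, the probability of multiplicity does not vanish on the union of $O$ and a small ball around the game $\pi_i=a_i(2a_{-i}-1)$. ∎

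### 5.3 The selection depends on distant states

Finally, we return to Assumption 2.2 and show that the derivative in the front equation matters. Let $d=2$, fix a supermodular game $g$, and let
$$\pi_i(a,(z,t))=g_i(a)+(t-b(z))\,a_i ,$$
where $b$ is continuous with compact support. Then $\tau_{J,\emptyset}(z,p)=b(z)+\Theta(p)$, where $\Theta$ depends only on $g$ and the noise.

**Proposition 5.4 (Nonlocal selection).** *Suppose $\Theta(p)<\Theta(0)$ for some $p>0$. Then there is a function $b$ supported in $\{z<0\}$ whose limit selection differs from that of $b\equiv0$ on a nonempty open subset of $\{z>0\}$. The hypothesis holds for some $3\times3$ game and some noise.*

*Proof.* For $b\equiv0$, uniqueness and translation invariance make the fronts constant. By (2), $\theta^*\le\Theta(0)$. Conversely, let $t>\theta^*$ and group the steps by the height of their front. By the supersolution inequality, each group has offsets with all $F_j>0$ when the lower groups are taken and the higher ones are not. Placing the groups far apart gives finite offsets with every $F_j>0$. Hence $t\ge\Theta(0)$, and so $\theta^*\equiv\Theta(0)$.

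Choose $z_1>0$ with $2pz_1<\Theta(0)-\Theta(p)$, and put $\psi(z)=\Theta(0)+p(z-z_1)$. Then $\psi>\Theta(p)$ on $[-z_1,z_1]$. Let $T$ be the dominance bound for $b\equiv0$. Take $b\le0$, supported in $\{z<0\}$, with $b(-z_1)=-2T$. Write $\theta_b^*$ for its highest front.

The fronts for $b$ form a subsolution of the equation for $b\equiv0$. So $\theta_b^*(z_1)\le\Theta(0)=\psi(z_1)$. By dominance, $\theta_b^*(-z_1)\le-T\le\Theta(p)<\psi(-z_1)$. At a positive interior maximum of $\theta_b^*-\psi$, inequality (2) would give $\theta_b^*\le\Theta(p)<\psi$, which is impossible. Hence $\theta_b^*\le\psi$ on $[-z_1,z_1]$.

On the triangle $\{0<z<z_1,\ \psi(z)<t<\Theta(0)\}$, the top profile is therefore selected under $b$ but not under $b\equiv0$.

For an example, take $g=y^0$, the noise $w$ of Section 4, and $p'\in Z$ with $H(p')<0$. Give player $i$ the two-dimensional noise
$$\bigl((\mathbf n^*-\mathbf n(p'))\cdot w_i,\ \ \mathbf n^*\cdot w_i\bigr).$$
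It has a density, since $\mathbf n^*$ and $\mathbf n(p')$ are linearly independent. Its projections for slopes $0$ and $1$ are $\mathbf n^*\cdot w_i$ and $\mathbf n(p')\cdot w_i$. By concavity, each $F_j$ has the sign of the gain from step $j$. Lemma 4.1, with $\zeta=0$ and its parameter $b=0$, gives $\Theta(1)\le\varepsilon H(p')+O(\varepsilon^2)$.

At slope $0$, the same lemma gives offsets $c'$ with every $F_j<0$ whenever $t<-C'\varepsilon^2$, for a constant $C'$. No finite offsets $c''$ can then have every $F_j>0$: a step $j$ minimizing $c''_j-c'_j$ has $F_j(c'')\le F_j(c')$. So $\Theta(0)\ge-C'\varepsilon^2>\Theta(1)$ for small $\varepsilon$. ∎

## 6. Discussion

### 6.1 Summary

Under global complementarities, state monotonicity and our regularity conditions, multidimensional noise selects a unique outcome at almost every state. No restriction on rank or cycles is needed. What is lost relative to one dimension is locality: the selection solves a differential equation across games, and need not be determined by the realized game and the noise.

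When non-supermodular states are possible, the same dependence on slopes can carry their multiplicity into strictly supermodular games. Generic rank-one supermodular games are protected by dominance or $p$-dominance. Their ordinal structure does not protect them, since rank-two games with the same better responses can fail.

### 6.2 Open questions

First, the noise in Theorem 4.4 is designed for the example. We do not know whether limit uniqueness fails on an open set of supermodular games for every non-Gaussian i.i.d. noise.

Second, that theorem concerns rationalizability with a Euclidean prior. It does not establish multiplicity of Bayesian equilibria, or multiplicity under a prior on the sphere.

Third, a full description of the payoff-matrix model would require an equation for the two extreme fronts at non-supermodular states, where each front depends on the other.
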